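# Critical Penalties for Model Selection of Large Discrete Bayesian Networks from Incomplete Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study structure learning with the score $l(G|D_n)-\lambda_n\,df(G)$, where $l$ is the node-average log-likelihood (NAL) and values are missing completely at random. For a fixed network and a fixed missing rate, Balov showed that the critical order of $\lambda_n$ is $n^{-1/2}$, whether or not a node order is known. We determine the worst-case critical order over networks of bounded in-degree, jointly in the sample size $n$, the number of nodes $N$ and the observation probability $\beta$. With $m=n\beta$ and $q=1-\beta$, it is

$$\frac{\log N}{m}+\sqrt{\frac{q\log N}{m}}\quad\text{(order known)},\qquad \frac{\log N}{m}+N\min\Big\{q,\sqrt{\frac qm}\Big\}\quad\text{(order unknown)}.$$

At a fixed missing rate and without an order, NAL needs on the order of $N^2$ records, however the penalty is chosen. A score-equivalent modification needs on the order of $\log N$, which is optimal. For a fixed network with known order, we also give a necessary and sufficient condition for consistency when the missing rate varies with $n$, a case that Balov left open.

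**AMS classification:** Primary 62F12; secondary 62H12.

**Keywords:** Bayesian networks, high dimension, penalized likelihood, score equivalence, missing completely at random.

## 1. Introduction

A data set with thousands of categorical variables may contain no complete record, even if few of its entries are missing. A sparse Bayesian network can still be fitted to it, because each conditional table involves only a few variables. This led Balov [2] to the node-average log-likelihood (NAL), in which the log-likelihood of each node is averaged over the records showing that node and its parents. The directed acyclic graph (DAG) is estimated by

$$\hat G=\arg\max_{G\in\mathcal G}\{l(G|D_n)-\lambda_nh(G)\},\tag{1.1}$$

where the complexity $h$ increases strictly when arcs are added.

For complete data, consistency under $\lambda_n\to0$ and $n\lambda_n\to\infty$ goes back to Haughton [5]. The main theorem of [2] replaces the second condition by $\sqrt n\lambda_n\to\infty$ for incomplete data, and shows that this is essentially necessary when values are missing completely at random (MCAR). Its corollaries give the same threshold for a search within a known node order and for a search over all DAGs. Bodewes and Scutari [4] extended the theorem to conditional Gaussian networks, and theirs is the most general result on NAL that we know. Both theorems hold the network and the missingness law fixed. They do not say how the penalty or the sample size must scale with the number of nodes $N$.

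For growing $N$, penalized likelihood has been analysed by van de Geer and Bühlmann [10] and by Aragam, Amini and Zhou [1], with complete Gaussian data. Liu and Chen [7] give a finite-sample guarantee for discrete networks of fixed dimension that are observed through marginal tables. In these works all local terms come from the same records. NAL computes different terms from different records, and this turns out to govern its behaviour.

We strengthen the MCAR theory in three ways. First, we find the critical penalty for (1.1) as a function of $n$, $N$ and the observation probability, with upper and lower bounds that match up to constants. The two searches, which have the same threshold in [2], are separated by a factor $N/\sqrt{\log N}$ at a fixed missing rate. Second, we show that a small change to NAL removes this factor, and reduces the required sample size from order $N^2$ to the optimal order $\log N$. Third, for a fixed network with known order, we obtain the exact consistency condition under a varying missing rate.

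Section 2 defines the scores and Section 3 introduces a quantitative form of identifiability. The main result, Theorem 4.1, is in Section 4. Section 5 describes the two networks responsible for the lower bounds. Concluding remarks and the proofs follow.

## 2. Problem formulation and motivation

### 2.1. Basic definitions

Let $X=(X_1,\dots,X_N)$, $N\ge2$, where $X_i$ takes $r_i$ values and $2\le r_i\le r$. In a DAG $G$, node $i$ has parent set $Pa_i$ and family $F_i=Pa_i\cup\{i\}$. A discrete Bayesian network is a pair $(G_0,P_0)$ such that $P_0$ factorizes according to $G_0$ and to no proper subgraph. Its parent sets and families are $Pa_i^0$ and $F_i^0$.

We write $G\cong G'$ for Markov equivalence, which holds exactly when the two DAGs have the same skeleton and v-structures [11]. The set of DAGs with at most $d$ parents per node is $\mathcal G_d$. Those compatible with the order $1\prec\dots\prec N$ form $\mathcal G_d^{\prec}$.

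The pairs $(X^s,Z^s)$, $s=1,\dots,n$, are independent copies of $(X,Z)$, where $X\sim P_0$ and $Z\in\{0,1\}^N$ is independent of $X$. The sample $D_n$ shows $X_i^s$ when $Z_i^s=1$. The coordinates of $Z$ may be dependent. With $Z_U=\prod_{i\in U}Z_i$, we assume

$$P(Z_U=1)\ge\beta>0\qquad\text{for all }|U|\le d+1,\tag{2.1}$$

and we put

$$m=n\beta,\qquad q=1-\beta,\qquad\tau=\min\{q,\sqrt{q/m}\}.$$

Three laws of $X_U$ will be used:

- $P_U$ is the marginal of $P_0$.
- $\hat P_U$ is the empirical law of the $n_U$ records with $Z_U^s=1$ (uniform if $n_U=0$).
- $\bar P_U$ is the empirical law of all $n$ values $X_U^s$, observed or not. It appears only in the analysis.

Their entropies are $H(U)$, $\hat H(U)$ and $\bar H(U)$, all zero for $U=\emptyset$.

### 2.2. Node-average log-likelihood

For a law $Q$ of $X_{A\cup\{i\}}$, let $\phi_{i,A}(Q)=\sum_xQ(x)\log Q(x_i|x_A)$. The NAL is

$$l(G|D_n)=\sum_i\phi_{i,Pa_i}(\hat P_{F_i}).$$

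Replacing $\hat P$ by $\bar P$ gives the complete-data log-likelihood $\bar l(G)$. Replacing it by $P$ gives the population value $l(G|G_0)$, and we abbreviate $l(G_0|G_0)$ to $l(G_0)$. The effect of the missing values is

$$l(G|D_n)-\bar l(G)=\sum_i\xi(i,Pa_i),\qquad\xi(i,A)=\phi_{i,A}(\hat P_{A\cup\{i\}})-\phi_{i,A}(\bar P_{A\cup\{i\}}).\tag{2.2}$$

### 2.3. Relation between NAL and score equivalence

Let $\mathcal C(G)$ consist of all sets $B\cup\{i\}$ with $B\subseteq Pa_i$. Apart from the singletons, this is the support of the characteristic imset of Hemmecke, Lindner and Studený [6]. They show that $\mathcal C(G)=\mathcal C(G')$ if and only if $G\cong G'$. Put

$$\delta(G)=|\mathcal C(G)\,\triangle\,\mathcal C(G_0)|,\qquad\delta_-(G)=|\mathcal C(G_0)\setminus\mathcal C(G)|.$$

We also use their representation of scores. For a set function $f$, let $f^*(U)=\sum_{B\subseteq U}(-1)^{|U\setminus B|}f(B)$. By acyclicity, each member of $\mathcal C(G)$ arises from just one $i$. Möbius inversion therefore gives

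$$f[G]:=\sum_i\{f(F_i)-f(Pa_i)\}=\sum_{U\in\mathcal C(G)}f^*(U).\tag{2.3}$$

Thus $f[G]$ is constant on equivalence classes, and for $G,G_0\in\mathcal G_d$,

$$|f[G]-f[G_0]|\le2^{d+1}\,\delta(G)\max_{|U|\le d+1}|f(U)|.\tag{2.4}$$

The number of parameters $df(G)$ equals $f[G]$ for $f(U)=\prod_{i\in U}r_i$. Here $f^*(U)=\prod_{i\in U}(r_i-1)\in[1,r^{d+1}]$, so

$$df(G)-df(G_0)\ge\delta(G)-K\delta_-(G),\qquad K=r^{d+1}+1.\tag{2.5}$$

Likewise $\bar l(G)=-\bar H[G]$ and $l(G|G_0)=-H[G]$. NAL is not of this form, because its estimate of the entropy of a parent set depends on the child. This suggests the *symmetrized NAL*

$$l^\circ(G|D_n)=-\hat H[G]=\sum_i\{\hat H(Pa_i)-\hat H(F_i)\},$$

in which each entropy is computed from its own available cases. It is decomposable and score equivalent, and it equals NAL on complete data. Obtaining score equivalence from a family term minus a parent term is a familiar device; see, for example, [8].

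## 3. Model selection

### 3.1. Identifiability

A result that is uniform in $N$ needs a quantitative separation between $G_0$ and graphs that lack part of its structure.

**Definition 3.1.** A network with $G_0\in\mathcal G$ is *$\Delta$-identifiable* in $\mathcal G$ if $l(G_0)-l(G|G_0)\ge\Delta\,\delta_-(G)$ for every $G\in\mathcal G$.

Identifiability in [2] requires a positive gap whenever $G\not\supseteq G_0$. For a fixed network this implies Definition 3.1 with some $\Delta>0$. The next result gives a $\Delta$ that does not depend on $N$. Its hypothesis is a form of restricted strong faithfulness (compare [9]). The conclusion quantifies the inclusion $\mathcal C(G_0)\subseteq\mathcal C(G)$ for graphs that fit a faithful $P_0$, which is used in [7].

**Proposition 3.1.** *Let $G_0\in\mathcal G_d$ have at most $D$ children per node. Suppose that $I(X_i;X_j|X_B)\ge\gamma$ whenever $|B|\le2d$, $i,j\notin B$, and $i,j$ are adjacent in $G_0$ or have a common child in $B$. Then the network is $\Delta$-identifiable in $\mathcal G_d$ with $\Delta=\gamma/\{2^d(D+1)\}$.*

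### 3.2. NAL-based scoring functions

We compare three estimators, with ties broken arbitrarily:

$$\begin{aligned}
\hat G_1&=\arg\max_{G\in\mathcal G_d^{\prec}}\{l(G|D_n)-\lambda\,df(G)\},\\
\hat G_2&=\arg\max_{G\in\mathcal G_d}\{l(G|D_n)-\lambda\,df(G)\},\\
\hat G_3&=\arg\max_{G\in\mathcal G_d}\{l^\circ(G|D_n)-\lambda\,df(G)\}.
\end{aligned}$$

Let $R_j(\lambda)$ be the supremum of $P(\hat G_j\not\cong G_0)$ over all MCAR laws satisfying (2.1), and all networks that are $\Delta$-identifiable in the search space of $\hat G_j$ and satisfy

$$P_U(x)=0\quad\text{or}\quad P_U(x)\ge\kappa\qquad\text{for all }x\text{ and }|U|\le d+1.\tag{3.1}$$

Every fixed network satisfies (3.1) for some $\kappa>0$.

## 4. Estimation consistency

Define

$$\rho_1=\rho_3=\frac{\log N}{m}+\sqrt{\frac{q\log N}{m}},\qquad\rho_2=\frac{\log N}{m}+N\tau.$$

**Theorem 4.1.** *Let $d\ge2$. There are constants $c,C>0$ depending only on $(d,r,\kappa)$, and $\kappa_0,\Delta_0>0$ depending only on $d$, such that the following hold for $j=1,2,3$, all $n$ and $N$, and all $\beta,\Delta\in(0,1]$.*

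*(i) Let $0<\epsilon\le1/2$, $t=\log(N/\epsilon)$ and $n\Delta^2\ge Ct$. If*

$$C\rho_j/\epsilon\le\lambda\le c\Delta,$$

*then $R_j(\lambda)\le\epsilon$. For $j=1,3$, the factor $1/\epsilon$ may be replaced by $t/\log N$.*

*(ii) Let $\kappa\le\kappa_0$, $\Delta\le\Delta_0$ and $m\ge C$. If*

$$0\le\lambda\le c\min(\rho_j,1),$$

*then $R_j(\lambda)\ge c$. Moreover, $R_j(\lambda)\to1$ along any such sequence with $m,N\to\infty$.*

To read the theorem asymptotically, fix $d$, $r$, $\kappa\le\kappa_0$ and $\Delta\le\Delta_0$. Let $N$ and $\beta$ vary with $n$ in any way such that $m\to\infty$, and let $\lambda_n\to0$. Then $\lambda_n/\rho_j\to\infty$ is sufficient for uniform consistency, and $\liminf\lambda_n/\rho_j>0$ is necessary. For fixed $N$ and $\beta$, all three thresholds reduce to those of [2]: $n^{-1/2}$ if $\beta<1$, and $n^{-1}$ if $\beta=1$.

The factor $N$ in $\rho_2$ arises because one spurious arc can make a large part of the graph reversible. The search pays for that arc once, and can then collect favourable noise at a positive fraction of the nodes. Tuning the penalty does not cure this.

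**Corollary 4.1.** *Fix $d\ge2$, $r$, $\kappa\le\kappa_0$, $\Delta\le\Delta_0$ and $\beta<1$, and let $n,N\to\infty$. The following hold with constants depending on the fixed quantities.*

*(i) If $n/N^2\to\infty$, then $R_2(\lambda_n)\to0$ for suitable $\lambda_n$. If $n\le cN^2$, the worst-case error of $\hat G_2$ tends to one for every choice of $\lambda_n\ge0$, even one that depends on the data.*

*(ii) If $n\ge C_2\log N$ and $\lambda_n=C_1\sqrt{\log N/n}$, then $R_1(\lambda_n)\le1/N$ and $R_3(\lambda_n)\le1/N$.*

*(iii) If $n\le c\log N$, every estimator eventually has worst-case error at least $1/2$, even with a known order.*

The lower bounds above are worst-case statements. For a single network with known order, the condition can be made exact.

**Theorem 4.2.** *Fix a network with $P_0>0$ whose DAG is a non-maximal element of $\mathcal G_d^{\prec}$. Let $h$ be any strictly increasing complexity and let $\lambda_n\to0$. Let the MCAR law depend on $n$, with constants $\beta_n$ in (2.1) satisfying $\liminf\beta_n>0$. Put*

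$$\sigma_i^2=\operatorname{Var}\log P_0(X_i|X_{Pa_i^0}),\qquad s_n=\max\ \sigma_i^2\,P(Z_j=0,\ Z_{F_i^0}=1),$$

*where the maximum is over the arcs $j\to i$ that can be added to $G_0$ within $\mathcal G_d^{\prec}$. Then (1.1) with $\mathcal G=\mathcal G_d^{\prec}$ is consistent if and only if*

$$\frac{\lambda_n}{n^{-1}+\sqrt{s_n/n}}\to\infty.$$

This covers the case $0<\liminf\beta_n<\limsup\beta_n=1$, which is left undecided in [2]. It also corrects two points.

First, it is remarked in [2] that $n\lambda_n\to\infty$ suffices whenever $\beta_n\to1$. In fact a rate is needed: BIC, with $\lambda_n=\log n/(2n)$, is consistent exactly when $ns_n=o(\log^2n)$.

Second, the inconsistency statements of [2, 4] tacitly require $\sigma_i>0$. Two independent fair coins have $s_n=0$, and for them BIC is consistent at any fixed $\beta>0$.

## 5. Two examples

In this section $c$ and $C$ are absolute positive constants.

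### 5.1. Copies of a 2-node network

The first example replicates a variant of the 2-node experiment in [2]. All variables are independent, so $G_0$ is empty. The odd-numbered variables are Bernoulli$(1/2)$ and are missing independently with probability $\pi\in[0,1/6]$. The even-numbered variables are Bernoulli$(1/4)$ and are always observed.

**Proposition 5.1.** *Let $n\ge C$ and let $1\le t\le n/16$ be an integer. With probability at least $1-(1-e^{-Ct})^{\lfloor N/2\rfloor}$, adding one of the arcs $2j-1\to2j$ raises both $l$ and $l^\circ$ by at least $c\,(t/n+\sqrt{\pi t/n})$.*

### 5.2. A chain of triangles

Let $N\ge5$ and $M=\lfloor(N-2)/3\rfloor$. The variables are $a,a'$ and the triples $(u_j,v_j,w_j)$, $1\le j\le M$, all with values $\pm1$. Any remaining nodes are isolated fair coins. The arcs of $G_0$ are

$$a\to u_1\leftarrow a',\qquad u_j\to v_j,\quad u_j\to w_j,\quad v_j\to w_j,\qquad v_j\to u_{j+1}\ \ (j<M).$$

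The roots $a,a'$ are fair coins. For $0<\eta\le1$, the other tables are

$$\begin{aligned}
P_0(u_1|a,a')&\propto\exp\{u_1(1+\eta a+\eta a')\},\\
P_0(v_j,w_j|u_j)&\propto\exp\{\eta(u_jv_j+u_jw_j+v_jw_j)\},\\
P_0(u_{j+1}|v_j)&\propto\exp\{u_{j+1}(1+\eta v_j)\}.
\end{aligned}$$

Every entry is missing independently with probability $\pi\in(0,1/6]$. Put $\tau_\pi=\min\{\pi,\sqrt{\pi/n}\}$.

**Proposition 5.2.** *Let $\eta$ be a sufficiently small absolute constant.*

*(i) For each $d\ge2$, the network satisfies (3.1) and is $\Delta$-identifiable in $\mathcal G_d$, with $\kappa,\Delta>0$ depending only on $d$.*

*(ii) With probability at least $1-C\{n^{-1/2}+N^{-1}+(Nn\pi)^{-1}\}$, some $G'\in\mathcal G_2$ satisfies*

$$df(G')=df(G_0)+1,\qquad l(G'|D_n)\ge\max_{G\cong G_0}l(G|D_n)+cN\tau_\pi.$$

The competitor $G'$ adds the arc $a\to a'$, which destroys the only v-structure, and then reverses the chain. Each triangle has two admissible orientations in either direction of the chain. Their scores differ little in the true direction, and by order $\tau_\pi$ in the reversed one.

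## 6. Conclusion

The $n^{-1/2}$ threshold of [2] conceals two different dependences on the number of nodes. Within a known order, missing values contribute $\sqrt{q\log N/m}$ to the critical penalty. Without an order they contribute $N\tau$, because NAL is not score equivalent. Estimating the entropy of each parent set from its own available cases restores the smaller threshold and keeps the score decomposable.

Our results concern exact maximizers, discrete networks and MCAR data. They do not address the cost of the search, the conditional Gaussian networks of [4], or the non-MCAR mechanisms allowed in the sufficiency part of [2]. The best constants in Theorem 4.1 also remain to be found.

## 7. Proofs

Constants $c,C$ may change from line to line. In Lemmas 7.3 and 7.4 and the proofs of Propositions 5.1 and 5.2(ii), they are absolute and do not depend on $\eta$. The Euclidean norm of a table is $\|\cdot\|$. Conditioning on $Z$ means conditioning on $Z^1,\dots,Z^n$.

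**Proof of Proposition 3.1.** Fix $G\in\mathcal G_d$ and a topological order of $G$. Let $\mathrm{pre}(j)$ be the set of nodes before $j$. By the chain rule for entropy,

$$l(G_0)-l(G|G_0)=\sum_jJ_j,\qquad J_j=I(X_j;X_{\mathrm{pre}(j)\setminus Pa_j}|X_{Pa_j})\ge0.$$

Let $U\in\mathcal C(G_0)\setminus\mathcal C(G)$, and let $j$ be its last element in this order. Some $i\in U\setminus\{j\}$ is not in $Pa_j$. Put $B=(Pa_j\cup U)\setminus\{i,j\}$, so that $|B|\le2d$.

In $G_0$, one element of $U$ is a child of all the others. Hence $i$ and $j$ are adjacent in $G_0$ or have a common child in $B$. The chain rule for information gives $J_j\ge I(X_i;X_j|X_B)\ge\gamma$. Each $j$ lies in at most $2^d(D+1)$ members of $\mathcal C(G_0)$, and the claim follows. ∎

The next two lemmas serve Theorem 4.1(i). In both, $G_0\in\mathcal G_d$, conditions (2.1) and (3.1) hold, and

$$0<\epsilon\le1/2,\qquad t=\log(N/\epsilon),\qquad\alpha=t/m+\sqrt{qt/m}.$$

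We assume that $\alpha$ is below a small constant depending on $(d,r,\kappa)$. The letter $U$ ranges over the nonempty sets of size at most $d+1$, of which there are at most $N^{d+1}$.

**Lemma 7.1.** *There is an event $\mathcal E$ of probability at least $1-\epsilon/3$ on which, for all $U$ and $i\in U$,*

$$\|\bar P_U-P_U\|+|\bar H(U)-H(U)|\le C\sqrt{t/n},\qquad|\hat H(U)-\bar H(U)|+|\xi(i,U\setminus\{i\})|\le C\alpha.$$

*Moreover, $E\big[|\xi(i,U\setminus\{i\})|1_{\mathcal E}\big]\le C\tau$.*

**Proof.** Let $L$ be a large constant. The count $k=n-n_U$ is binomial with mean at most $nq$. Chernoff's bound and $Ee^k\le e^{2nq}$ give

$$P(n_U<m/2)\le e^{-m/8}\le e^{-Lt},\qquad P(k>2nq+Lt)\le e^{-Lt}.$$

When $n_U>0$,

$$\hat P_U(x)-\bar P_U(x)=\sum_s\Big(\frac{Z_U^s}{n_U}-\frac1n\Big)\big(1\{X_U^s=x\}-P_U(x)\big).$$

Given $Z$, the summands are independent and centred, and the squared weights sum to $\nu=k/(nn_U)$. In particular,

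$$E\big(\|\hat P_U-\bar P_U\|^2\,\big|\,Z\big)\le k/(nn_U).\tag{7.1}$$

By Hoeffding's inequality, each of the events $|\hat P_U(x)-\bar P_U(x)|>\sqrt{L\nu t}$ and $|\bar P_U(x)-P_U(x)|>\sqrt{Lt/n}$ has probability at most $2e^{-2Lt}$. Let $\mathcal E$ exclude all four types of event, for all $U$ and $x$. Its complement has probability at most $6(rN)^{d+1}e^{-Lt}$, which is at most $\epsilon/3$ for large $L$.

On $\mathcal E$ we have $\nu\le4q/m+2Lt/m^2$, so $\|\hat P_U-\bar P_U\|\le C\alpha$. Both empirical tables vanish off the support of $P_U$. Since $t/n\le\alpha$ and $\alpha$ is small, both are at least $\kappa/2$ on the support. The entropy and $\phi_{i,U\setminus\{i\}}$ are $C$-Lipschitz on the convex set of such tables. This gives the first claim.

Finally, $E\sqrt k\le\min\{Ek,\sqrt{Ek}\}$ because $k$ is a nonnegative integer. By (7.1),

$$E\big[\|\hat P_U-\bar P_U\|1_{\mathcal E}\big]\le\sqrt{\frac2{nm}}\,E\sqrt k\le\sqrt2\min\Big\{\frac q{\sqrt\beta},\sqrt{\frac qm}\Big\}\le2\tau.$$

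The last step is clear for $\beta\ge1/2$. For $\beta<1/2$ it holds because $m\ge2$, so that $\tau=\sqrt{q/m}$. The Lipschitz bound completes the proof. ∎

**Lemma 7.2.** *On an event $\mathcal E'\subseteq\mathcal E$ of probability at least $1-2\epsilon/3$, every $G\in\mathcal G_d$ satisfies*

$$\bar l(G)-\bar l(G_0)\le C\delta(G)\,t/n,\tag{7.2}$$

$$\bar l(G)-\bar l(G_0)\le l(G|G_0)-l(G_0)+C\delta(G)\sqrt{t/n}.\tag{7.3}$$

**Proof.** Inequality (7.3) follows from (2.4) with $f=\bar H-H$.

For (7.2), define $f_x(U)=\log P_U(x_U)$ and $g_G(x)=f_x[G]-f_x[G_0]$ for $x$ in the support of $P_0$. Let $\mathrm{KL}(U)$ be the Kullback–Leibler divergence of $\bar P_U$ from $P_U$. Since $-\bar H(U)=n^{-1}\sum_sf_{X^s}(U)+\mathrm{KL}(U)$,

$$\bar l(G)-\bar l(G_0)=\frac1n\sum_sg_G(X^s)+\mathrm{KL}[G]-\mathrm{KL}[G_0].$$

On $\mathcal E$ we have $0\le\mathrm{KL}(U)\le\|\bar P_U-P_U\|^2/\kappa\le Ct/n$. By (2.4), the last difference is at most $C\delta(G)t/n$.

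For the sum we use the likelihood-ratio and counting argument of Barron and Cover [3]. We have $e^{g_G(x)}=\prod_iP_0(x_i|x_{Pa_i})/P_0(x)$, so $Ee^{g_G(X)}\le1$. By (2.3), $g_G$ depends only on $\mathcal C(G)$, and it vanishes if $\delta(G)=0$. At most $N^{(d+1)k}$ collections $\mathcal C(G)$ have $\delta(G)=k$. Markov's inequality gives

$$P\Big(\exists G:\ \sum_sg_G(X^s)>(d+4)\,t\,\delta(G)\Big)\le\sum_{k\ge1}\big(N^{d+1}e^{-(d+4)t}\big)^k\le\frac\epsilon3.\qquad∎$$

The first example needs a lower bound on binomial tails.

**Lemma 7.3.** *There is $c_0>0$ such that, for $Y\sim\mathrm{Bin}(k,p)$ with $p\in\{1/4,1/2\}$, $k\ge0$, and every integer $t\ge1$,*

$$P\big(Y\ge kp+\tfrac16\sqrt{k\min(k,t)}\big)\ge c_0^t.$$

**Proof.** The probability that $\mathrm{Bin}(s,p)\ge sp+\sqrt s/4$ is positive for every $s\ge1$, and has a positive limit by the central limit theorem. It is therefore at least some $c_0>0$.

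The case $k=0$ is trivial. Otherwise split the trials into $g=\min(k,t)$ groups, each of size at least $k/(2g)$. With probability at least $c_0^g\ge c_0^t$, every group has the excess just described. The total excess is then at least $(g/4)\sqrt{k/(2g)}\ge\sqrt{kg}/6$. ∎

**Proof of Proposition 5.1.** The gains of the $\lfloor N/2\rfloor$ arcs are independent and identically distributed. It suffices to show that the arc $1\to2$ achieves the stated gain with probability at least $e^{-Ct}$.

Suppose $X_1$ is missing in $k$ records, and call the other records complete. Let $\hat p$ and $\bar p$ be the frequencies of $X_2=1$ in the complete records and in all records. For both $l$ and $l^\circ$, the gain is

$$\hat I+H_2(\bar p)-H_2(\hat p),$$

where $\hat I$ is the mutual information under $\hat P_{\{1,2\}}$ and $H_2$ is the binary entropy. Let $\theta_y$ be the frequency of $X_1=1$ among the complete records with $X_2=y$. Consider the following events in turn, with each probability conditional on the variables already exposed.

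1. $\lfloor n\pi\rfloor\le k\le n/4$. This has probability at least $1/3$ for large $n$, since $P(k\ge\lfloor n\pi\rfloor)\ge1/2$ and $\pi\le1/6$.
2. $1/8\le\hat p\le1/4$. This has probability at least $1/3$ for large $n$.
3. At least $k/4+\frac16\sqrt{k\min(k,t)}$ incomplete records have $X_2=1$. This has probability at least $c_0^t$.
4. $\theta_0\le1/2$ and $\theta_1\ge1/2+\frac16\sqrt{t/n}$. Both groups contain at least $3n/32\ge t$ records, so this has probability at least $c_0^t/2$.

On the intersection, Pinsker's inequality gives $\hat I\ge2\hat p(1-\hat p)(\theta_1-\theta_0)^2\ge ct/n$. Also

$$\bar p-\hat p\ge\frac{\sqrt{k\min(k,t)}}{6n},\qquad\bar p\le\frac7{16},$$

and $H_2'\ge\log(9/7)$ on $(0,7/16]$. Thus the gain is at least $c\{t+\sqrt{k\min(k,t)}\}/n$. To finish, note that

$$\sqrt{n\pi t}\le\sqrt{(k+1)t}\le\sqrt{k\min(k,t)}+2t.\qquad∎$$

We turn to the chain of triangles. Let $\mu_i(x)\propto e^x$ for the $u$-nodes, and let $\mu_i$ be uniform for the other nodes. Every conditional table of the network has entries $\mu_i(x_i)e^{O(\eta)}$. The law of $X_i$ given any set of earlier nodes is an average of rows of its table. The chain rule therefore gives

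$$e^{-C\eta|U|}\le P_U(x)\Big/\prod_{i\in U}\mu_i(x_i)\le e^{C\eta|U|}\qquad\text{for every set }U.\tag{7.4}$$

For $|F|\le3$ put $p_F=(1-\pi)^{|F|}\ge1/2$, and for a function $f$ define

$$\zeta_F(f)=\frac1n\sum_s\Big(\frac{Z_F^s}{p_F}-1\Big)f(X^s).$$

For $|A|\le2$, let $f_{i,A}$ be $\log P_0(x_i|x_A)$ minus its expectation, and put $\zeta(i,A)=\zeta_{A\cup\{i\}}(f_{i,A})$. The next lemma linearizes $\xi$ uniformly in $\pi$, including the range $n\pi<1$.

**Lemma 7.4.** *We have $E\zeta_F(f)=0$,*

$$E|\zeta_F(f)|\le6\|f\|_\infty\tau_\pi,\qquad E\zeta_F(f)^2\le6\|f\|_\infty^2\,\pi/n,\tag{7.5}$$

*and $E|\xi(i,A)-\zeta(i,A)|\le C\tau_\pi/\sqrt n$.*

**Proof.** The variable $Z_F/p_F-1$ is centred and independent of $X$. Its first absolute moment and its second moment are at most $6\pi$. This gives the zero mean and (7.5).

Let $F=A\cup\{i\}$, $f=f_{i,A}$, $k=n-n_F$ and $\zeta'=\sum_x(\hat P_F-\bar P_F)(x)f(x)$. The variables $\xi,\zeta,\zeta'$ are bounded by a constant, by (7.4). Chebyshev's inequality gives

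$$P(k>3n/4)\le48\pi/n\le48\tau_\pi/\sqrt n.$$

We may therefore condition on $Z$ and assume $k\le3n/4$.

If $k=0$, then $\xi=\zeta'=0$. Suppose $k\ge1$. Except with conditional probability $Ce^{-cn}$, both empirical tables are entrywise at least $P_F/2$. The gradient of $\phi_{i,A}$ at $Q$ is $\log Q(x_i|x_A)$, which is Lipschitz on such tables. Hence, outside that exceptional event,

$$|\xi-\zeta'|\le C\|\hat P_F-\bar P_F\|\big(\|\hat P_F-P_F\|+\|\bar P_F-P_F\|\big).$$

By (7.1) and the Cauchy–Schwarz inequality,

$$E(|\xi-\zeta'|\mid Z)\le C\sqrt k\,n^{-3/2}+Ce^{-cn}\le C\sqrt k\,n^{-3/2}.$$

Next, for all $k\le3n/4$,

$$\zeta'-\zeta=\Big(\frac1{n_F}-\frac1{np_F}\Big)\sum_sZ_F^sf(X^s).$$

Since $f$ is centred, $E(|\zeta'-\zeta|\mid Z)\le C|k-Ek|\,n^{-3/2}$. Finally, $Ek\le3n\pi$ implies $E\sqrt k\le3n\tau_\pi$ and $E|k-Ek|\le\min\{2Ek,\sqrt{Ek}\}\le6n\tau_\pi$. Taking expectations proves the last claim. ∎

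**Proof of Proposition 5.2.**

**Part (i).** Condition (3.1) follows from (7.4). We verify the hypothesis of Proposition 3.1, with $D=2$, for conditioning sets of any size. This also shows that no arc can be removed.

Fix a pair as in that proposition, and a value of $X_B$. The four conditional probabilities of the pair are bounded below by an absolute constant, because changing two variables alters boundedly many factors of $P_0$ by bounded ratios. By compactness, it suffices to bound the odds ratio of this table away from one.

The law $P_0$ is a product of factors on the sets $\{a,a',u_1\}$, $\{u_j,v_j,w_j\}$ and $\{v_j,u_{j+1}\}$. These sets form a chain in which neighbours share one node, and the pair lies in one of them. Fixing or summing out the variables outside that set multiplies its factor by positive functions of single shared nodes. A function of just one member of the pair does not affect the odds ratio. Put

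$$\omega(\theta)=\frac{\cosh(\theta+2\eta)\cosh(\theta-2\eta)}{\cosh^2\theta}>1.$$

- For $(v_j,u_{j+1})$, the odds ratio is $e^{4\eta}$.
- For a pair $(x,y)$ in a triangle, it is $e^{4\eta}$ if the third node is in $B$. Otherwise, summing out that node contributes $\cosh(\theta+\eta x+\eta y)$ for some $\theta$, and the odds ratio is $e^{4\eta}\omega(\theta)>e^{4\eta}$.
- For $(a,a')$ with $u_1\in B$, it is $1/\omega(1)$.
- For $(a,u_1)$, it is $e^{4\eta}$ if $a'\in B$. Otherwise it is a fixed number greater than one, since $P_0(u_1=1|a)$ increases strictly in $a$. The pair $(a',u_1)$ is symmetric.

These cases are exhaustive.

**Part (ii).** The DAGs equivalent to $G_0$ have its skeleton, and their only v-structure is $a\to u_1\leftarrow a'$. By induction along the chain, this forces $u_j\to v_j$, $u_j\to w_j$ and $v_j\to u_{j+1}$. Each edge $v_jw_j$ may have either direction. Call these DAGs *forward*.

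Call a DAG *backward* if its arcs are

$$u_{j+1}\to v_j,\quad v_j\to u_j,\quad v_j\to w_j,\qquad u_1\to a,\quad u_1\to a',\quad a\to a',$$

together with either direction of each edge $u_jw_j$. A backward DAG lies in $\mathcal G_2$ and has no v-structure. It is thus equivalent to $G_0$ with $a\to a'$ added. Consequently, for backward $G'$ and forward $G$,

$$df(G')=df(G)+1,\qquad\bar l(G')\ge\bar l(G).\tag{7.6}$$

Consider the sum of $\zeta(i,Pa_i)$ over $i\in\{u_j,v_j,w_j\}$. It has two possible values $\Phi_j,\Phi_j'$ in forward DAGs. In backward DAGs it equals $\Psi_j$ if $u_j\to w_j$, and $\Psi_j'$ if $w_j\to u_j$. Put

$$T_j=\max(\Psi_j,\Psi_j')-\max(\Phi_j,\Phi_j'),\qquad1\le j\le M.$$

Let $T_0$ be the backward minus the forward sum of $\zeta(i,Pa_i)$ over $i\in\{a,a'\}$. Let $\Lambda$ be the sum of $|\xi(i,A)-\zeta(i,A)|$ over the at most $CN$ pairs $(i,A)$ that occur in these DAGs.

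Choose the backward DAG $G'$ that attains $\max(\Psi_j,\Psi_j')$ in every triangle. By (2.2) and (7.6),

$$l(G'|D_n)-\max_{G\cong G_0}l(G|D_n)\ge\sum_{j=0}^MT_j-2\Lambda.\tag{7.7}$$

*The mean.* All the $\zeta$'s are centred. Hence $ET_0=0$ and, for $j\ge1$,

$$ET_j=\tfrac12E|\Psi_j'-\Psi_j|-\tfrac12E|\Phi_j'-\Phi_j|.$$

By (7.4), $f_{i,A}(x)=x_i-\tanh1+O(\eta)$ for a $u$-node, and $f_{i,A}=O(\eta)$ for any other node. The parents of $u_j$ are the same in all forward DAGs, so (7.5) gives $E|\Phi_j'-\Phi_j|\le C\eta\tau_\pi$.

In a backward DAG, the parent set of $u_j$ is $\{v_j\}$ or $\{v_j,w_j\}$. By (7.5) again, $\Psi_j'-\Psi_j$ is within $C\eta\tau_\pi$ in $L^1$ of $S/n$, where $S$ is a sum of $n$ independent copies of

$$Y=\frac{Z_{u_j}Z_{v_j}}{(1-\pi)^2}\Big(\frac{Z_{w_j}}{1-\pi}-1\Big)(u_j-\tanh1).$$

This variable is centred and bounded, and $\sigma^2=EY^2\ge(1-\tanh1)^2\pi$. Thus $ES^2=n\sigma^2$ and $ES^4\le Cn\sigma^2+3n^2\sigma^4$. Hölder's inequality yields

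$$E|S|\ge\frac{(ES^2)^{3/2}}{(ES^4)^{1/2}}\ge c\min\{n\sigma^2,\sqrt{n\sigma^2}\}\ge cn\tau_\pi.$$

For sufficiently small $\eta$, we obtain $ET_j\ge c_1\tau_\pi$ for all $j\ge1$, with an absolute $c_1>0$.

*The variance.* By (7.5), $ET_j^2\le C\pi/n$. Let $V_j=(v_j^1,\dots,v_j^n)$. The sequence $(V_j)$ is a Markov chain whose coordinates are independent two-state chains. By (7.4), $\gamma_j=\operatorname{corr}(v_j,v_{j+1})$ satisfies $|\gamma_j|\le1/2$ for small $\eta$.

Products of standardized coordinates form an orthonormal basis for the functions of $V_{j+1}$. Conditional expectation given $V_j$ maps a product of $k$ coordinates to $\gamma_j^k$ times the corresponding product for $V_j$. It therefore at least halves the $L^2$ norm of every centred function.

Let $\mathcal F_j$ be generated by all values and missingness indicators of $a,a'$ and the first $j$ triangles. Suppose $j'\ge j+3$. Then $T_j$ is $\mathcal F_{j+1}$-measurable. Given $V_{j'-1}$, the variable $T_{j'}$ is independent of $\mathcal F_{j+1}$. Given $V_{j+1}$, so is $V_{j'-1}$. Applying the contraction $j'-j-2$ times gives

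$$|\operatorname{Cov}(T_j,T_{j'})|\le C\,2^{-(j'-j)}\pi/n.$$

Hence $\operatorname{Var}\sum_jT_j\le CM\pi/n$.

*Conclusion.* Chebyshev's inequality gives

$$P\Big(\sum_jT_j<\tfrac12c_1M\tau_\pi\Big)\le\frac{C\pi}{nM\tau_\pi^2}\le\frac CN+\frac C{Nn\pi}.$$

By Lemma 7.4 and Markov's inequality, $P(2\Lambda>\tfrac14c_1M\tau_\pi)\le C/\sqrt n$. The claim now follows from (7.7), since $M\ge N/7$. ∎

**Proof of Theorem 4.1.**

*The upper bound compares each score with the complete-data likelihood. For $\hat G_1$ and $\hat G_3$, only $O(\delta(G))$ error terms survive in the comparison of $G$ with $G_0$. For $\hat G_2$ every node may contribute, but all except $\delta(G)$ of its terms come from a fixed list of length $O(N)$. The lower bound combines the two examples.*

**Part (i).** Let $\alpha$ be as in Lemma 7.1. If $qm\ge1$, then $\sqrt{q\log N/m}\le N\tau$. If $qm<1$, then $\sqrt{q\log N/m}\le2\log N/m$. Thus $\rho_1\le3\rho_2$. Since $1\le t/\log N\le1+\log_2(1/\epsilon)\le1/\epsilon$,

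$$\alpha\le\rho_1t/\log N\le\rho_1/\epsilon\le3\rho_2/\epsilon.$$

By taking the constant $C$ of the theorem large, we can make $\alpha/\lambda$ as small as we wish. For $j=2$, the same holds for $N\tau/(\epsilon\lambda)$. In particular, Lemmas 7.1 and 7.2 apply. Below, $C'$ denotes constants derived from those lemmas.

Let $\Xi(G)=l(G|D_n)-\bar l(G)$ for $j=1,2$, and $\Xi(G)=l^\circ(G|D_n)-\bar l(G)$ for $j=3$. We claim that, on a subset of $\mathcal E'$ of probability at least $1-\epsilon$, every $G\not\cong G_0$ in the search space satisfies

$$\Xi(G)-\Xi(G_0)\le\lambda\,\delta(G)/8.\tag{7.8}$$

For $j=1$, a node $i$ with $Pa_i\ne Pa_i^0$ is the later element of some pair in $\mathcal C(G)\triangle\mathcal C(G_0)$. There are at most $\delta(G)$ such nodes. By (2.2), the left side of (7.8) is at most $C'\alpha\delta(G)$.

For $j=3$, the same bound follows from (2.4) with $f=\bar H-\hat H$.

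For $j=2$, put

$$T=\sum_{U\in\mathcal C(G_0)}\sum_{i\in U}|\xi(i,U\setminus\{i\})|.$$

This sum has at most $(d+1)2^dN$ terms. By Lemma 7.1 and Markov's inequality, $T\le C'N\tau/\epsilon$ on $\mathcal E$, outside a further event of probability at most $\epsilon/3$. The families of $G$ are distinct members of $\mathcal C(G)$, so at most $\delta(G)$ of them lie outside $\mathcal C(G_0)$. Hence

$$\Xi(G)-\Xi(G_0)\le2T+C'\alpha\delta(G).$$

Since $\delta(G)\ge1$, this proves (7.8).

Now let $G\not\cong G_0$, and let $\Gamma$ be its penalized score minus that of $G_0$. If $\delta_-(G)\le\delta(G)/(2K)$, then (2.5), (7.2) and (7.8) give

$$\Gamma\le\delta(G)\Big(\frac{C't}n+\frac\lambda8-\frac\lambda2\Big)<0,$$

because $t/n\le\alpha$. Otherwise, (2.5), (7.3), (7.8) and $\Delta$-identifiability give

$$\Gamma\le\delta(G)\Big(-\frac\Delta{2K}+C'\sqrt{\frac tn}+\frac\lambda8+K\lambda\Big)<0,$$

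because $n\Delta^2\ge Ct$ and $\lambda\le c\Delta$. Every maximizer is therefore equivalent to $G_0$.

**Part (ii).** Choose $\kappa_0,\Delta_0$ so that both networks of Section 5 are admissible. The empty DAG has $\delta_-\equiv0$, so it is $\Delta$-identifiable for every $\Delta$.

Put $\pi=\min(q,1/2)/(d+1)$. Then $q/(2d+2)\le\pi\le1/6$. Use either mechanism of Section 5 with this $\pi$. In addition, erase each whole record independently with probability $1-\min(1,2\beta)$. A union bound shows that (2.1) holds.

By Chebyshev's inequality, the number $n'$ of records not erased lies in $[m,3m]$ with probability at least $1-2/m$. Erased records do not enter the scores. Conditionally on such an $n'$, Propositions 5.1 and 5.2 apply with sample size $n'$.

Let $C_0$ be the constant in the exponent in Proposition 5.1, and take

$$t=\max\Big\{1,\Big\lfloor\min\Big(\frac{\log N}{2C_0},\frac m{16}\Big)\Big\rfloor\Big\}.$$

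Then $t\ge c\min(\log N,m)$ and $e^{-C_0t}\ge e^{-C_0}N^{-1/2}$. With conditional probability at least $1-e^{-c\sqrt N}$, some arc gains at least $c'\min(\rho_1,1)$. That arc costs one parameter, and the empty DAG is alone in its equivalence class. This proves (ii) for all three estimators with $\rho_1$ in place of $\rho_j$.

It remains to treat $\rho_2$. Let $L$ be a large constant. If $N\tau\le L\rho_1$, then $\rho_2\le(L+1)\rho_1$, and the preceding argument suffices.

Suppose $N\tau>L\rho_1$. Then $q>0$ and $\rho_2\le2N\tau$. The inequalities $\rho_1\ge\tau\sqrt{\log2}$ and $\rho_1\ge\log N/m$ give $N\ge L/2$ and $Nmq\ge L\log N$. The exceptional probability in Proposition 5.2 is therefore at most

$$C\{m^{-1/2}+N^{-1}+(L\log N)^{-1}\}.$$

This is at most $1/2$ for large $L$ and $m$, and it tends to zero as $m,N\to\infty$. Outside the exceptional event, one extra parameter gains at least $c'\rho_2$ over every DAG equivalent to $G_0$. Hence $\hat G_2\not\cong G_0$ whenever $\lambda<c'\rho_2$. ∎

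**Proof of Corollary 4.1.** Part (ii) follows from Theorem 4.1(i) with $\epsilon=1/N$. If $n/N^2\to\infty$, then $\rho_2\to0$, and $\lambda_n=\sqrt{\rho_2}$ satisfies Theorem 4.1(i) eventually for every fixed $\epsilon$.

Suppose $n\le cN^2$, and use the chain of triangles with $\pi=\min(q,1/2)/(d+1)$. For small $c$, the gain in Proposition 5.2 exceeds $\log2$ with probability tending to one. On this event, $G'$ beats the whole class of $G_0$ for every $\lambda\le\log2$. For $\lambda>\log2$, deleting an arc improves the score of any DAG, since each node term lies in $[-\log2,0]$ and at least one parameter is saved. So no $\lambda\ge0$ selects the true class. This proves (i).

For (iii), let $N'=\lfloor N/2\rfloor$ and consider the $N'!$ perfect matchings from the first $N'$ nodes to the next $N'$. Make each root a fair coin, and each child a copy of its parent flipped with probability $1/4$. These networks are pairwise non-equivalent. By Proposition 3.1 they are admissible, after decreasing $\kappa_0,\Delta_0$ if necessary. Even a complete sample has entropy at most $nN\log2$. By Fano's inequality, the worst-case error is at least

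$$1-\frac{(nN+1)\log2}{\log(N'!)},$$

which eventually exceeds $1/2$ if $n\le c\log N$. ∎

**Proof of Theorem 4.2.** Put $b_n=n^{-1}+\sqrt{s_n/n}$.

If $P_0$ factorizes according to $G\in\mathcal G_d^{\prec}$, then positivity and the intersection property of conditional independence show that it factorizes according to $G\cap G_0$. By minimality, $G\supseteq G_0$. Every other $G$ has $l(G|G_0)<l(G_0)$. Since $\lambda_n\to0$, such a $G$ loses to $G_0$ with probability tending to one.

Now fix $i$ and an admissible parent set $A\supsetneq A_0=Pa_i^0$. Write $F=A\cup\{i\}$, $F_0=A_0\cup\{i\}$ and $k=n_{F_0}-n_F$. Let $Q$ be the $F_0$-marginal of $\hat P_F$. The gain from replacing $A_0$ by $A$ is

$$\hat I+W,\qquad W=\phi_{i,A_0}(Q)-\phi_{i,A_0}(\hat P_{F_0}),$$

where $\hat I\ge0$ is $I(X_i;X_{A\setminus A_0}|X_{A_0})$ computed under $\hat P_F$.

Condition on $Z$ and on all the values $X^s_{F_0}$. These determine $W$. The variables $X^s_{A\setminus A_0}$ are then independent, with positive laws that depend only on $X^s_{A_0}$. Thus $2n_F\hat I$ is the likelihood-ratio statistic for a true homogeneity hypothesis in product-multinomial sampling. In probability, $n_F\to\infty$ and the group proportions converge to $P_{F_0}>0$. By Wilks' theorem,

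$$\text{the conditional law of }2n_F\hat I\text{ converges in probability to a nondegenerate }\chi^2\text{ law}.\tag{7.9}$$

As in [2], a Taylor expansion at $P_{F_0}$ gives $W=W_1+O_p(1/n)$, where

$$W_1=\sum_s\Big(\frac{Z_F^s}{n_F}-\frac{Z_{F_0}^s}{n_{F_0}}\Big)\log P_0(X_i^s|X_{A_0}^s).$$

Given $Z$, the variable $W_1$ is centred, with variance $\sigma_i^2k/(n_Fn_{F_0})$. A union bound over $A\setminus A_0$ gives $\sigma_i^2Ek\le dns_n$. Hence $W=O_p(b_n)$, and the whole gain is $O_p(b_n)$. There are finitely many graphs and $h$ is strictly increasing, so $\lambda_n/b_n\to\infty$ is sufficient.

Conversely, suppose $\lambda_n/b_n$ is bounded along a subsequence. Pass to a further subsequence on which one arc $j\to i$ attains $s_n$, and $ns_n$ is either bounded or tends to infinity. Take $A=A_0\cup\{j\}$. It suffices to show that $\liminf P(\hat I+W>Lb_n)>0$ for every constant $L$.

If $ns_n$ is bounded, then $nb_n$ is bounded and $nW=O_p(1)$. Choose $L'$ such that $P(nW\ge-L')\ge1/2$ for all large $n$. This event is determined by the conditioning in (7.9), and the $\chi^2$ law has unbounded support. The claim follows.

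If $ns_n\to\infty$, then $\sigma_i>0$, $b_n\sim\sqrt{s_n/n}$, and $\sigma_i^2k/(ns_n)\to1$ in probability. The largest weight in $W_1$ is $O_p(1/n)$. Its conditional standard deviation is at least $\sigma_i\sqrt k/n=(1+o_p(1))b_n$, which is of larger order. By the Lindeberg theorem, the standardized $W_1$ is asymptotically standard normal. Since $\hat I\ge0$ and $W-W_1=o_p(b_n)$, the claim follows again. ∎
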